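# Limits of Dimension Correction for Hierarchical Latent Class Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Scores for graphical models with hidden variables can be corrected by penalizing the effective dimension instead of the standard dimension. Kočka & Zhang (2002) found experimentally that this improves the learning of hierarchical latent class (HLC) models. This paper asks how large the improvement can be. First we prove that every HLC model is contained in an HLC model whose standard dimension is less than four times the effective dimension of the first. The constant four is optimal. We then compare the BIC score with its corrected version on $n$ observed variables. When all structures are searched, the worst-case ratio of their asymptotic Kullback-Leibler errors is $\Theta(\log n)$. When the true tree is given and only cardinalities are learned, the ratio is $O(n\log n)$ and can exceed $n/8$, even with two hidden variables and binary observations. Both lower bounds hold on open sets of parameters.

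## 1 INTRODUCTION

A model with hidden variables can have more parameters than the data can determine. Geiger et al. (1996) therefore proposed to penalize it by its *effective dimension*, the dimension of the set of observed distributions it represents. Applied to the BIC score (Schwarz 1978), this dimension correction gives the score BIC$_+$.

Kočka & Zhang (2002) reduced the effective dimension of an HLC model to that of latent class (LC) models. They also tested the corrected scores, which in one experiment needed half as much data as the uncorrected ones. They expected the advantage to disappear for very large samples.

Zhang & Kočka (2004, Section 3.1) gave the example closest to our work. Deleting a hidden node with two neighbours from their model lowers the standard dimension from 45 to 44 and raises the effective dimension from 43 to 44. Of the two models, BIC then prefers the larger. Other work has determined the effective dimension of many LC models (Abo et al. 2009, Blomenhofer & Casarotti 2023) and has refined the penalty at singular distributions (Drton & Plummer 2017). We know of no general bounds on the gain from the correction.

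In this paper we first compare the two dimensions. For a regular HLC model of maximum degree $\Delta$, their ratio is less than $\max(4,\Delta)$. If the model may be replaced by one that contains it, the ratio can always be brought below 4. Both bounds are optimal.

We then turn to learning. With a search over all structures, BIC can select a model with almost four times the necessary effective dimension, and never more. Its error is nevertheless not within a constant factor of the error of BIC$_+$: the worst-case ratio is $\Theta(\log n)$.

Finally we consider the setting of the HLC experiments of Kočka & Zhang, where the tree is known. There BIC can need more than $n/8$ times as much data as BIC$_+$ in the large-sample limit.

## 2 BASIC CONCEPTS

In this section we fix notation and state the known results that we use. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless they concern a fixed model.

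### 2.1 HLC MODELS

An *HLC model* is a Bayesian network on a tree whose leaves are observed and whose other nodes are hidden. An *LC model* has one hidden node. We assume that there are $n\ge3$ observed variables and that every variable $X$ has $|X|\ge2$ states. We write $p\in M$ if $M$ represents the distribution $p$ over the observed variables, and use $M\subseteq M'$ accordingly. These sets of distributions are compact and semialgebraic.

For any choice of root, the *standard dimension* is

$$ds(M)=\sum_X(|X|-1)+\sum_{\text{edges }XY}(|X|-1)(|Y|-1).\tag{1}$$

A model is *regular* if each hidden node $H$ with neighbours $Y_1,\dots,Y_k$ satisfies $|H|\le\prod_i|Y_i|/\max_i|Y_i|$, with strict inequality when $k=2$. Every HLC model represents the same distributions as some regular model with no more parameters. There are finitely many regular models on given observed variables (Zhang & Kočka 2004, Section 3.2).

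We call a hidden node a *middle node* if it has two neighbours and a *branch node* otherwise. Middle nodes of a regular model are not adjacent. The branch nodes and leaves are thus joined by *links*, each an edge or a path through one middle node. A link is *outer* if it ends in a leaf and *inner* otherwise. Its *width* is the smallest cardinality on it. There are at most $n-2$ branch nodes and $2n-3$ links, and so fewer than $4n$ nodes.

### 2.2 EFFECTIVE DIMENSION

The *effective dimension* $de(M)$ is the generic rank of the Jacobian of the map $\theta\mapsto p_\theta$ from parameters to observed distributions. The *local model* $M_H$ of a hidden node $H$ is the LC model formed by $H$ and its neighbours.

THEOREM 1 *(Kočka & Zhang 2002, Zhang & Kočka 2004)*
*For a regular HLC model, $ds(M)-de(M)=\sum_H\,(ds(M_H)-de(M_H))$.*

A middle node with $b$ states contributes $b(b-1)$ to this sum (Settimi & Smith 1998).

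### 2.3 SCORES AND THEIR LOSS

For a sample of size $N$, BIC subtracts $\frac12ds(M)\log N$ from the maximum log likelihood, and BIC$_+$ subtracts $\frac12de(M)\log N$. A learner maximizes its score over a family $\mathcal F$ of regular models. It returns the maximum likelihood (ML) distribution $\hat p$ of the selected model.

Let the data come from a strictly positive distribution $p$ in some member of $\mathcal F$. Equip the vectors summing to zero with the Fisher inner product $\langle u,v\rangle=\sum_o u(o)v(o)/p(o)$. Let $Z$ be standard Gaussian in this space. The *tangent cone* of a set $\mathcal A$ at $p$ consists of the limits of $\lambda_j(q_j-p)$, where $\lambda_j>0$, $q_j\in\mathcal A$ and $q_j\to p$.

THEOREM 2 *(Drton 2009, Remark 2.9 and Lemma 3.3)*
*Let $\mathcal A\ni p$ be a closed semialgebraic set of distributions with tangent cone $\mathcal C$ at $p$. For the ML estimate $\hat p$ in $\mathcal A$, the vector $\sqrt N(\hat p-p)$ converges in distribution to the point of $\mathcal C$ nearest to $Z$.*

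The norm of that point is $g(\mathcal C)=\sup\{\langle Z,v\rangle:v\in\mathcal C,\ \|v\|\le1\}$. Hence $2N\cdot KL(p\|\hat p)$ converges in distribution to $g(\mathcal C)^2$.

Models that do not contain $p$ lose order $N$ in log likelihood. The differences among models that contain $p$ are bounded in probability. So, with probability tending to one, BIC returns the ML estimate in the union of the models of least $ds$ that contain $p$. The same holds for BIC$_+$ with $de$. Statements about the *selected* model are meant in this sense.

The *loss* of a score is $\mathbb E\,g(\mathcal C)^2$ for the tangent cone of this union. We write $\ell$ for the loss of BIC and $\ell_+$ for that of BIC$_+$. Since the divergence scales as $1/N$, the ratio $\ell/\ell_+$ is the asymptotic factor of data saved by the correction.

## 3 BOUNDS FOR LC MODELS

In this section we prove two inequalities for LC models, in a form that can be summed over a tree.

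Consider the LC model with $h$ classes and observed cardinalities $b_1\ge\dots\ge b_k\ge2$, where $k\ge3$. Put

$$a=b_1,\qquad Q=\prod_{i\ge2}b_i,\qquad P=aQ,\qquad s=\sum_{i\ge2}(b_i-1),\qquad d=a+s.$$

The standard dimension is $hd-1$. We write $D(h)-1$ for the effective dimension. Neighbouring local models in a tree share parameters, and the following quantity will account for them:

$$E=4+\tfrac12\sum_i(b_i^2-4).$$

Since $b_i^2-1\le(a+1)(b_i-1)$ and $k\ge3$,

$$2E\le(a+1)(d-1)=a^2+as+s-1,\qquad\text{and so}\qquad 4E\le3ad.\tag{2}$$

The next lemma collects standard facts on secant varieties (see Catalisano et al. 2002, Abo et al. 2009).

LEMMA 3.1
*(a) $D$ is nondecreasing and concave, and $D(Q)=P$.*
*(b) $D(a)=\min(ad,P)$.*
*(c) $D(h)\ge P(1-e^{-hd/P})$.*

**Proof:** The tangent space at a product tensor $v_1\otimes\dots\otimes v_k$ is spanned by the tensors obtained by changing one factor. It has dimension $d$. Differentiating the unnormalized parametrization shows that $D(h)$ is the largest dimension of a sum of $h$ such spaces, attained at generic points.

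(a) A further generic tangent space adds no more to a larger sum than to a smaller one. With one class for each joint state of the last $k-1$ variables, the model contains every distribution.

(b) Take the points $e_j\otimes x_j$, $j\le a$, where the $e_j$ form a basis and the $x_j\in\mathbb R^Q$ are generic product tensors. The sum of the tangent spaces is $\bigoplus_j e_j\otimes(T_j+\mathrm{span}(x_1,\dots,x_a))$, where $T_j$ is the tangent space at $x_j$. Now $\dim T_j=s+1$, and each other $x_i$ adds one dimension until $\mathbb R^Q$ is filled. Thus $D(a)\ge a\min(d,Q)$. The reverse inequality is trivial.

(c) The tangent space at the indicator of a cell is spanned by the $d$ cells within Hamming distance one. For $h$ independent uniform cells, the expected number of cells covered is $P(1-(1-d/P)^h)$. □

LEMMA 3.2
*If $a\le h\le Q$, then $hd-2\le\max(4,k)\,(D(h)-E)$.*

**Proof:** For $\kappa\ge4$ define the concave function $\psi_\kappa(h)=\kappa(D(h)-E)-hd+2$. If $D(a)=ad$, then $\psi_\kappa(a)\ge0$ by (2). If $D(a)=P$, then $\psi_\kappa(a)\ge\psi_\kappa(Q)$. Therefore

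$$\psi_\kappa(Q)\ge0\quad\text{implies}\quad\psi_\kappa\ge0\text{ on }[a,Q].\tag{3}$$

Take $\kappa=\max(4,k)$ and write $b=b_2$, $c=b_k$. Regard $\psi_\kappa(Q)=\kappa(aQ-E)-Qd+2$ as a function $\Phi(a)$. As $a\le Q$ and $b\le Q/2$,

$$\Phi(a)-\Phi(b)=(a-b)\big[(\kappa-1)Q-\kappa(a+b)/2\big]\ge0.$$

So we may assume $a=b$.

For $k=3$ we have $\Phi=(c-2)(2b^2-bc-2c-4)+2$. The second factor is at least $c^2-2c-4$, which is $-1$ for $c=3$ and positive for $c\ge4$. Hence $\Phi\ge0$.

For $k\ge4$ we have $\Phi=Q(kb-d)-kE+2$. Here $kb-d\ge3+b-c$, and $c(3+b-c)\ge b\min(c,3)$. If $j$ of the numbers $b_3,\dots,b_k$ exceed 2, then

$$Q(kb-d)\ge b^2\,2^{k-2}(3/2)^j\ge kb^2(1+j/2)\ge kE.\qquad\square$$

The factor $k$ can be avoided by splitting the hidden node.

LEMMA 3.3
*If $a\le h\le Q$, then some HLC model $M'$ on the same observed variables satisfies $ds(M')-1\le4(D(h)-E)$. It is either the LC model itself or a model containing all distributions.*

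**Proof:** By Lemma 3.2 we may assume $k\ge5$. Then $Q\ge4s$. Indeed, this holds when $b_2=\dots=b_k=2$, and raising one factor by one raises $Q$ by at least 8.

Suppose $a\ge s$. By (2), $\psi_4(Q)\ge3aQ-Qs-2a^2-2as-2s$. This expression is concave in $a$ and nonnegative at $a=s$ and at $a=Q$. By (3), the LC model itself works.

Suppose $a<s$. Then $d\le Q/2$, so $D(a)=ad$ and $\psi_4(a)\ge0$. Since $(a-1)(s-a-1)\ge0$, inequality (2) gives $4E\le4as\le P$. By concavity and a check of the endpoints,

$$4(1-e^{-t})\ge1+t\qquad\text{for }1\le t\le8/3.\tag{4}$$

If $hd\le8P/3$, choose an integer $h'\ge h$ with $P\le h'd\le8P/3$. Lemma 3.1(c) and (4) give $\psi_4(h')\ge0$. By concavity $\psi_4(h)\ge0$, and the LC model works again.

If $hd>8P/3$, the same two facts give $4(D(h)-E)\ge8P/3$. Divide the variables into those of odd and those of even index. Let $P_1,P_2$ be the products of their cardinalities and $s_1,s_2$ the corresponding sums of $b_i-1$. Attach the two groups to two adjacent hidden nodes with $P_1$ and $P_2$ states. This model $M'$ contains all distributions, and $ds(M')+1=P+P_1s_1+P_2s_2$.

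Each group has at least two members, so $P_i\ge2s_i$. The ordering of the $b_i$ gives $s_1-(a-1)\le s_2\le s_1$. Hence $a<s\le2s_2$ and $s_1\le3s_2$. It follows that

$$\frac{ds(M')+1}{P}\le1+\frac{s_1}{2s_2}+\frac{s_2}{2s_1}\le\frac83.\qquad\square$$

## 4 BOUNDS FOR HLC MODELS

In this section we sum the local inequalities and show that the result cannot be improved.

### 4.1 UPPER BOUNDS

THEOREM 3
*Let $M$ be a regular HLC model in which no node has more than $\Delta$ neighbours.*
*(a) $ds(M)-1\le\max(4,\Delta)\,(de(M)-3)$.*
*(b) There is a regular HLC model $M'\supseteq M$ with $ds(M')\le4\,de(M)-11$.*

**Proof:** Let $H$ be a branch node with $h$ states. In $M_H$, reduce each neighbour with $y>h$ states to $h$ states, one at a time. Each step lowers $ds$ by $h(y-h)$.

It lowers $de$ by the same amount. The other neighbours have at least $h$ joint states, by regularity or because one was reduced earlier. So the $h$ generic product tensors on them are independent. The $h$ vectors of the chosen neighbour span an $h$-dimensional space, and each of the $y-h$ complementary directions adds $h$ dimensions to the sum of the tangent spaces.

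The reduced cardinalities are the widths of the links at $H$, and they satisfy $a\le h\le Q$. Let $d_H$, $D_H=D(h)$ and $E_H$ refer to this reduced model. Below, $b$ is the width of a link and $m$ is the cardinality of the leaf of an outer link. Grouping the terms of (1) by links gives

$$ds(M)=\sum_H(|H|d_H-1)-\sum_{\rm inner}(b^2-1)+\sum_{\rm outer}b(m-b)+\sum_{\rm middle}b(b-1),\tag{5}$$

where $H$ runs over branch nodes. By Theorem 1,

$$de(M)=\sum_H(D_H-1)-\sum_{\rm inner}(b^2-1)+\sum_{\rm outer}b(m-b).\tag{6}$$

There is one more branch node than there are inner links. So (6) can be rewritten as

$$de(M)-3=\sum_H(D_H-E_H)+\sum_{\rm outer}\Big[b(m-b)+\frac{b^2-4}{2}\Big].\tag{7}$$

Insert a middle node with $b$ states into every link that lacks one, except outer links with $b=m$. The new model contains $M$, since a new node can copy one of its neighbours. By (5) it has at least as many parameters. Its local models at branch nodes are the reduced ones.

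We may now keep each such local model or replace it by a tree that represents all distributions on the same neighbours. Call the chosen pieces $M'_H$ and the resulting model $M'$. Then $M'\supseteq M$, and

$$\begin{aligned}ds(M')-1&=\sum_H ds(M'_H)-1-\sum_{\rm inner}(b-1)+\sum_{{\rm outer},\,b<m}b(m-1)\\&\le\sum_H(ds(M'_H)-1)+\sum_{{\rm outer},\,b<m}b(m-1).\end{aligned}$$

For $2\le b<m$ we have $b(m-1)\le4b(m-b)+2(b^2-4)$. Now compare with (7) term by term. For (a), keep all local models and use Lemma 3.2, which also shows that $D_H-E_H>0$. For (b), use Lemma 3.3 and then make $M'$ regular. □

### 4.2 A MATCHING LOWER BOUND

To show that 4 is optimal in (b), we need a model that is expensive to represent on every tree.

Let $r\ge3$, $m=2^{r+2}$, $\Gamma=\mathbb Z_m\times\mathbb Z_4^{2r}$, $b=|\Gamma|$ and $h=2b-1$. The observed variables are $S,T$ with values in $\Gamma$ and binary $X_1,\dots,X_r$.

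The model $M_r^*$ is the path $S-H_1-\dots-H_r-T$, with $|H_i|=h$ and $X_i$ attached to $H_i$. The model $M_r$ has in addition a middle node with $b$ states between each $H_i$ and $H_{i+1}$. Both are regular, and $M_r\subseteq M_r^*$. From (1), (6) and Lemma 3.1,

$$de(M_r)=(r+1)b^2-1,\qquad ds(M_r^*)=rh^2+h-1,\qquad de(M_r^*)=(r-1)h^2+2h-1.\tag{8}$$

A distribution lies in $M_r^*$ if $p(s,x,t)$ is proportional to the $(s,t)$ entry of

$$F_0\,\Lambda_1(x_1)\,F_1\,\Lambda_2(x_2)\cdots\Lambda_r(x_r)\,F_r,\tag{9}$$

where all matrices are nonnegative and the $\Lambda_i(x)$ are diagonal of size $h$. It lies in $M_r$ if also $F_0=A_1$, $F_i=C_iA_{i+1}$ and $F_r=C_r$, with nonnegative $A_i$ of size $b\times h$ and $C_i$ of size $h\times b$.

We define $p_0\in M_r$ as a noisy adder. Let $e_0,\dots,e_{2r}$ be the unit vectors of $\Gamma$. The states of $H_i$ are the pairs $(y,\xi)\in\Gamma\times\{0,1\}$, with the pair $(0,1)$ deleted. The nonzero matrix entries are as follows.

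- $A_i(s,(y,\xi))=1/2$ if $y-s\in\{0,e_{2i-1}\}$.
- $\Lambda_i(x)$ has entry 1 at $(y,\xi)$ if $\xi=x$.
- $C_i((y,\xi),t)=1/2$ if $t-y-\xi2^{i-1}e_0\in\{0,e_{2i}\}$.

Put $\nu(x)=\sum_i2^{i-1}x_ie_0$. On the support of $p_0$, the difference $t-s-\nu(x)$ is a sum of distinct vectors among $e_1,\dots,e_{2r}$.

The noise on each $\mathbb Z_4$ is the familiar matrix of rank 3 and nonnegative rank 4 (see Cohen & Rothblum 1993). Its purpose appears in Section 5. The next proof uses the fooling set method from communication complexity.

LEMMA 4.1
*Every HLC model $M'$ containing $p_0$ has $ds(M')\ge ds(M_r^*)$. Equality holds only if $M'$ is $M_r^*$ up to a permutation of the $X_i$.*

**Proof:** Consider the path from $S$ to $T$ in $M'$. For a node $U$ on it, let $j_U$ be the number of leaves $X_i$ in the subtrees hanging from $U$. We claim that

$$|U|\ge2^{j_U}(b-j_U/2).\tag{10}$$

This is trivial for $S$ and $T$. For hidden $U$, take the points $(s,x,s+\nu(x))$ with $x$ zero outside these $j_U$ leaves. Such a point is in the support unless its noiseless path meets a deleted state. This excludes at most $\sum_ix_i$ values of $s$ for each $x$, so at least $2^{j_U}(b-j_U/2)$ points remain.

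Suppose two of them, given by $(s,x)$ and $(s',x')$, are possible under the same state of $U$. By conditional independence, $(s,x',s+\nu(x))$ is in the support, so $x=x'$. Likewise $(s,x,s'+\nu(x))$ and $(s',x,s+\nu(x))$ are in the support. Then both $s'-s$ and $s-s'$ are sums of distinct vectors among $e_1,\dots,e_{2r}$, so $s=s'$. This proves (10).

The pair $(s,t)$ determines $x$, and every $x$ occurs. So the root of a hanging subtree with $j$ leaves has at least $2^j\ge j+1$ states. Hence the subtrees at $U$ cost at least $j_U|U|$ parameters, with equality only if all of them are single leaves. Rooting $M'$ at $S$ now gives

$$ds(M')+1\ge\sum_{UV}\big(|U||V|+\omega_U+\omega_V\big).$$

The sum runs over the edges of the path. Here $\omega_U=(j_U-1)|U|/2$ for hidden $U$, and $\omega_S=\omega_T=0$.

Define the *excess* of an edge as its summand minus $(j_U+j_V)h^2/2$. The subtracted amounts add up to $rh^2$. Each summand is strictly increasing in the hidden cardinalities, so (10) gives the following bounds.

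| $\{j_U,j_V\}$ | excess at least |
|---|---|
| $1,1$ | $0$ |
| $0,1$, edge at $S$ or $T$ | $h/2$ |
| $0,1$, other edge | $(h-b)/2$ |
| $0,0$ | $b^2-b$ |
| $0,2$ | $3b/2-3$ |
| $j_U+j_V\ge3$ | $b^2$ |

The last row uses $2^j\ge8j/3$ for $j\ge3$ and $(b-r/2)^2\ge0.9b^2$. The last three bounds exceed $h/2$.

Thus the two end edges have excess at least $h/2$ each, and all other edges have excess at least 0. This gives $ds(M')+1\ge rh^2+h$. Equality forces every hidden node of the path to have $h$ states and a single leaf $X_i$ attached. □

THEOREM 4
*The factor 4 in Theorem 3(b) is optimal. For every $\Delta\ge3$, so is the factor $\max(4,\Delta)$ in Theorem 3(a).*

**Proof:** By Lemma 4.1, every $M'\supseteq M_r$ has $ds(M')\ge ds(M_r^*)$. By (8), $ds(M_r^*)/de(M_r)\to4$. Taking $M'=M_r$ also settles (a) for $\Delta=3$. For $\Delta\ge4$, take the LC model with $\Delta$ observed variables of $q$ states and with $q^{\Delta-1}$ classes. Its ratio $ds/de$ tends to $\Delta$ as $q\to\infty$. □

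## 5 LEARNING WITH STRUCTURE SEARCH

In this section we bound $\ell/\ell_+$ for any family of models. We then show that the bound is tight for the family of all regular models.

We use the following standard facts. Let $\mathcal U$ be a set of unit vectors, $\mathcal N(\varepsilon)$ the largest size of an $\varepsilon$-separated subset, and $g=\sup_{v\in\mathcal U}\langle Z,v\rangle$. The inequalities of Sudakov, Dudley and Poincaré (see Boucheron et al. 2013) state that

$$\mathbb Eg=\Omega\big(\varepsilon\sqrt{\log\mathcal N(\varepsilon)}\big),\qquad\mathbb Eg=O\Big(\int_0^2\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon\Big),\qquad\mathrm{Var}\,g\le1.\tag{11}$$

Also, $t\ge\sigma$ polynomials of degree at most $\delta$ in $\sigma$ real variables take at most $(4e\delta t/\sigma)^\sigma$ sign vectors in $\{+,-\}^t$ (Warren 1968).

### 5.1 UPPER BOUNDS

LEMMA 5.1
*Let $M\in\mathcal F$ generate the data. For almost all parameters of $M$, BIC$_+$ selects a model of effective dimension $de(M)$, and $\ell\ge\ell_+=de(M)$.*

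**Proof:** For each $M'\in\mathcal F$ the set $\{\theta:p_\theta\in M'\}$ is semialgebraic, so its boundary has measure zero. Hence, for almost all $\theta$, every member containing $p_\theta$ contains the image of a neighbourhood of $\theta$. Its tangent cone then contains the column space of the Jacobian of $M$, which gives $\ell\ge de(M)$.

The Zariski closure of such a member contains that of $M$. If $de(M')\le de(M)$, these irreducible varieties coincide. For almost all $\theta$ the point $p_\theta$ is nonsingular on this variety, so the tangent cone of $M'$ is exactly that column space. □

LC models on given variables are nested. So if $\mathcal F$ consists of LC models, the same proof gives $\ell=\ell_+$, as Kočka & Zhang expected.

THEOREM 5
*Let $M\in\mathcal F$ have maximum degree $\Delta$. Put $\kappa=4$ if $\mathcal F$ contains all regular models, and $\kappa=\max(4,\Delta)$ otherwise. For almost all parameters of $M$, BIC selects a model of effective dimension less than $\kappa\,de(M)$, and $\ell/\ell_+=O(\kappa\log n)$.*

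**Proof:** Let $\sigma$ be the least standard dimension of a member containing $p$. Theorem 3 gives $\sigma<\kappa\,de(M)$, which proves the first claim. For the second we show $\ell=O(\sigma\log n)$, using Dudley's random separation argument.

Fix a model with $\sigma$ parameters. Take $K$ vectors $(q-p)/\|q-p\|$, with $q$ in the model, that are $\varepsilon$-separated. A random hyperplane through the origin separates two of them with probability at least $\varepsilon/\pi$. So some $t=\sigma+\lceil2\pi\varepsilon^{-1}\log K\rceil$ hyperplanes give them distinct strict sign vectors. These are signs of polynomials of degree at most $4n$ in the parameters. Warren's bound gives $K\le(16ent/\sigma)^\sigma$, and therefore $\log K=O(\sigma\log(n/\varepsilon))$.

There are $n^{O(n)}$ trees to consider. By (1), each has at most $2^\sigma$ choices of cardinalities, and $\sigma\ge n$. So the same bound on $\log K$ holds for the union of all members with $\sigma$ parameters. Now apply (11) and Lemma 5.1. □

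### 5.2 A MATCHING LOWER BOUND

The logarithm in Theorem 5 is necessary. The model that BIC selects can be singular at a generic point of the true model, and it can then overfit by much more than its dimension.

THEOREM 6
*Let $\mathcal F$ contain all regular models on the $n=r+2$ observed variables of $M_r$. For large $r$ there is a nonempty open set of parameters of $M_r$ on which, almost everywhere, BIC selects a model of effective dimension $(4-o(1))\,de(M_r)$ and $\ell/\ell_+=\Omega(\log n)$.*

**Proof:** The proof has three parts. First we choose the open set and identify the selected model. Second we find a large family of matrix products in its tangent cone. Third we count well separated members of this family.

**I.** There are finitely many regular models and they are compact. So $p_0$ has an open neighbourhood $\mathcal O$ such that any regular model meeting $\mathcal O$ contains $p_0$. For $p\in M_r\cap\mathcal O$, Lemma 4.1 shows that the models of least $ds$ containing $p$ are permuted copies of $M_r^*$, and $M_r^*$ is one of them. With (8), this proves the claim about dimensions.

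A *block* of $H_i$ is a set of 16 states $(y,\xi)$ that differ only in $y_{2i-1}$ and $y_{2i}$. Put $\beta=b/64$. For each $i$ choose $\beta$ blocks with $\xi=0$, followed by $\beta$ blocks with $\xi=1$. Call their states *frozen*.

Let $K_i$ be the $h\times2\beta$ matrix with one column for each chosen block. The column equals $(-1)^{y_{2i-1}+y_{2i}}/4$ on the block and zero elsewhere. The signs cancel in pairs against $A_i$ and $C_i$, and the columns are orthonormal. Thus

$$A_i\Lambda_i(x)K_i=0,\qquad K_i^\top\Lambda_i(x)C_i=0,\qquad K_i^\top\Lambda_i(x)K_i=\begin{pmatrix}(1-x)I&0\\0&xI\end{pmatrix}.\tag{12}$$

These identities involve only parameters of frozen states. They remain true when we add a small $\eta>0$ to all entries of all $A_i$ and $C_i$, which we now do.

Let $\Gamma_1=\{y:1\le y_0\le m/4\}$ and $\Gamma_2=\{y:m/2<y_0\le3m/4\}$. Put $\mathcal B=\Gamma_1\times\{0,1\}^r\times\Gamma_2$. At $\eta=0$ the product (9) vanishes on $\mathcal B$. Moreover, no path from $\Gamma_1$ or into $\Gamma_2$ meets a deleted state, and without deletions each step is doubly stochastic for fixed $x$. So each of the $2r$ terms linear in $\eta$ equals $\eta$, and (9) is $2r\eta+O(\eta^2)$ on $\mathcal B$. For small $\eta$ the distribution therefore satisfies the open conditions

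$$p\in\mathcal O,\qquad\max_{\mathcal B}p<1.1\min_{\mathcal B}p.\tag{13}$$

The distribution depends only on the matrices $G_i(x)=A_i\Lambda_i(x)C_i$. At least $b$ states of $H_i$ are not frozen. By Lemma 3.1(b) for cardinalities $b,b,2$, the map from their parameters to $(G_i(0),G_i(1))$ generically has full rank $2b^2$. Move these parameters slightly to positive values where it has full rank. Then every nearby tuple $(G_i)$ has a representation that satisfies (12) and (13) and has strictly positive $A_i$ and $C_i$.

The strictly positive matrix parameters that produce such tuples form a nonempty open set. So do the corresponding conditional probabilities, because a small relative change in them is realized by the same relative change in the matrix entries. Fix $p$ from this set, together with a representation satisfying (12).

**II.** Let $L$ be a $b\times\beta$ matrix with orthonormal columns supported on $\Gamma_1$. Let $R$ be a $\beta\times b$ matrix with orthonormal rows that are supported on $\Gamma_2$ and sum to zero. Given orthogonal $\beta\times\beta$ matrices $O=(O_1,\dots,O_r)$, put $J=(I\ \ I)$ and $B_i=\binom{I}{O_i}$. In (9), add

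$$\varepsilon LJK_1^\top\ \text{ to }F_0,\qquad\varepsilon K_iB_iJK_{i+1}^\top\ \text{ to }F_i\ \ (0<i<r),\qquad\varepsilon K_rB_rR\ \text{ to }F_r.$$

For small $\varepsilon$ all the $F_i$ stay positive. Expand the product. By (12), any term in which an old matrix and an added matrix occur consecutively is zero. Also $JK_i^\top\Lambda_i(x)K_iB_i=O_i^x$. So (9) changes by exactly $\varepsilon^{r+1}v_O$, where

$$v_O(s,x,t)=\big(L\,O_1^{x_1}\cdots O_r^{x_r}R\big)_{s,t}.$$

The vector $v_O$ sums to zero. Hence it lies in the tangent cone of $M_r^*$ at $p$.

**III.** Fix $O'$ and draw $O_1,\dots,O_r$ independently from Haar measure. The Euclidean cosine between $v_O$ and $v_{O'}$ is $\mathrm{tr}(Y_r)/\beta$, where

$$Y_0=I,\qquad Y_i=\tfrac12\big(Y_{i-1}+O_i^\top Y_{i-1}O_i'\big).$$

All singular values of $Y_i$ are at most 1. Put $|Y|^2=\mathrm{tr}(Y^\top Y)/\beta$. The parallelogram law gives

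$$|Y_i|^2=|Y_{i-1}|^2-\tfrac14|O_iY_{i-1}-Y_{i-1}O_i'|^2.$$

If the cosine is at least $1/2$, then $|Y_r|\ge1/2$. In that case at least $r/2$ indices satisfy

$$|Y_{i-1}|\ge\tfrac12\qquad\text{and}\qquad|O_iY_{i-1}-Y_{i-1}O_i'|^2\le6/r.\tag{14}$$

We bound the probability of (14) given $O_1,\dots,O_{i-1}$. If $|Y_{i-1}|\ge1/2$, then $Y_{i-1}$ has $\beta/8$ singular values whose squares are at least $1/8$. Let $u_j$ be their left singular vectors. Then (14) implies $\sum_j\|O_iu_j-z_j\|_2^2\le48\beta/r$ for certain vectors $z_j$ that do not depend on $O_i$. So $\beta/16$ of these terms are at most $768/r$.

Fix which terms these are, and reveal their vectors $O_iu_j$ in turn. Each is uniform on a unit sphere of dimension at least $\beta/2$. It falls in a given ball of small radius $\rho$ with probability at most $(2\rho)^{\beta/2}$. For large $r$, the conditional probability of (14) is therefore at most

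$$2^{\beta/8}(3072/r)^{\beta^2/64}\le r^{-\beta^2/100}.$$

Thus the cosine is at least $1/2$ with probability at most $2^rr^{-r\beta^2/200}\le r^{-r\beta^2/300}$.

A maximal family of vectors $v_O$ with pairwise cosines below $1/2$ consequently has at least $r^{r\beta^2/300}$ members. They are supported on $\mathcal B$. By (13), their cosines in the Fisher inner product are at most $0.6$. Now (11) gives $\ell=\Omega(r\beta^2\log r)$. By Lemma 5.1 and (8), $\ell_+=O(r\beta^2)$. □

## 6 LEARNING WITH A GIVEN STRUCTURE

In this section the tree is known and only the cardinalities are learned. The splitting in Lemma 3.3 is then unavailable, and the correction can save much more.

Take two adjacent hidden nodes $H$ and $Y$. Attach binary leaves $X_1,\dots,X_k$ to $H$ and binary leaves $W_1,\dots,W_k$ to $Y$, so that $n=2k$. Write $M(h,y)$ for the model with $|H|=h$ and $|Y|=y$. It has $h(k+y)+yk-1$ parameters. The models

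$$M=M(2^k,2),\qquad M^*=M(2^{k-1}+1,k+1)$$

are regular. For $k\ge4$ we have $ds(M)-ds(M^*)=3\cdot2^{k-1}-k^2-k-1>0$.

Let $p_1$ be uniform on the pairs $(x,w)$ in which $x$ has odd parity or $w=\mathbf 1$. The use of parity to force many classes is known (see Montúfar 2013).

LEMMA 6.1
*If $p_1\in M(h,y)$, then $h\ge2^{k-1}+1$. Moreover, $h\ge2^k$ or $y\ge k+1$.*

**Proof:** Given a state of $H$, the support of $X$ is a subcube, and $X$ is independent of $W$. A subcube with two points contains both parities. So a state that allows $W\ne\mathbf 1$ fixes $X$ at one odd point. Each odd point needs such a state, and the even points need at least one more.

If $h<2^k$, some state of $H$ allows both an even point and an odd point $x^*$. This state forces $W=\mathbf 1$. Hence some state $y^*$ of $Y$ forces $W=\mathbf 1$ and has positive probability given $X=x^*$.

Put $f_i(Y)=\Pr(W_i=1\mid Y)-1/2$. Given $X=x^*$, the vector $W$ is uniform. So $1,f_1,\dots,f_k$ are orthogonal with respect to $\Pr(Y\mid X=x^*)$. None of them vanishes at $y^*$, and thus $y\ge k+1$. □

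THEOREM 7
*Let $k\ge4$ and let $\mathcal F$ consist of the regular models on this tree. There is a nonempty open set of parameters of $M$ on which, almost everywhere, BIC selects $M^*$ and $\ell/\ell_+>n/8$. Moreover, $de(M^*)/de(M)>n/8$.*

**Proof:** We construct an open part of $M$ near $p_1$ that lies in $M^*$. We then bound the rank of the Jacobian of $M^*$ there.

**I.** Fix $c<1/2$ close to $1/2$. Take strictly positive distributions $\alpha_i$ near $(\frac12,\frac12)$ and $\rho_i$ near $(0,1)$, such that $\gamma_i=(\alpha_i-c\rho_i)/(1-c)$ is strictly positive. Put $q_0=\bigotimes_i\alpha_i$, $q_1=\bigotimes_i\rho_i$ and

$$\pi_i=\rho_1\otimes\dots\otimes\rho_{i-1}\otimes\gamma_i\otimes\alpha_{i+1}\otimes\dots\otimes\alpha_k.$$

Telescoping gives $q_0=\sum_i(1-c)c^{i-1}\pi_i+c^kq_1$. So $u=(q_0-c^kq_1)/(1-c^k)$ is a mixture of $\pi_1,\dots,\pi_k$ with positive weights. The vectors $\pi_1,\dots,\pi_k,q_1$ are linearly independent, since their limits have disjoint supports.

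Let $R(x,v)$ be a distribution in the LC model with $2^{k-1}+1$ classes on $k+1$ binary variables. Put

$$p(x,w)=R(x,0)\,u(w)+R(x,1)\,q_1(w).$$

Then $p\in M^*$, with the states of $Y$ emitting $\pi_1,\dots,\pi_k,q_1$.

Let $R_0$ have one class at the point $(x,0)$ for each odd $x$, and one class with uniform $x$ and $v=1$. Weight them so that $R_0(x,0)=(2^k-1)R_0(x,1)$ for odd $x$. For $R$ near $R_0$, our choices make $p$ as close to $p_1$ as we wish.

The Hamming balls of radius one around the $2^{k-1}$ points whose first three coordinates agree cover $\{0,1\}^{k+1}$. As in Lemma 3.1(c), this LC model therefore has full dimension. Choose strictly positive parameters near those of $R_0$ at which its Jacobian has full rank. Then $R$ can be varied over an open set.

We can also write $p=A(x)q_0(w)+B(x)q_1(w)$, where

$$A(x)=R(x,0)/(1-c^k),\qquad B(x)=R(x,1)-c^kA(x).$$

Because $c<1/2$, we have $B>0$ for $R$ near $R_0$. The model $M$ realizes every joint distribution of $(X,Y)$, so $p\in M$. The tuples $(A,B,\alpha,\rho)$ obtained in this way fill an open set. Their preimage contains a nonempty open set of parameters of $M$.

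**II.** Near $p_1$, every member of $\mathcal F$ that contains $p$ also contains $p_1$. By Lemma 6.1, its cardinalities are at least those of $M$ or at least those of $M^*$. So $M^*$ is the unique member of least $ds$ containing $p$.

Our parameters for $p$ in $M^*$ are strictly positive, so the tangent cone contains the column space of the Jacobian. Varying $R$ gives all zero-sum vectors in $\mathbb R^{2^k}\otimes\mathrm{span}(u,q_1)$.

Varying $\Pr(Y\mid H=j)$ gives the products of $\Pr(X\mid H=j)$ with all zero-sum vectors in $\mathrm{span}(\pi_1,\dots,\pi_k,q_1)$. The vectors $\Pr(X\mid H=j)$ are independent near $R_0$. So each state $j$ adds $k-1$ further dimensions. Both $\ell$ and $de(M^*)$ are therefore at least

$$2^{k+1}-1+(2^{k-1}+1)(k-1)\ge2^{k-1}(k+3).$$

Counting the coordinates $(A,B,\alpha,\rho)$ gives $\ell_+=de(M)\le2^{k+1}-1+2k$. The ratio exceeds $k/4=n/8$. □

## 7 CONCLUSIONS

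We have bounded what dimension correction can contribute to BIC for generic parameters. For LC models the asymptotic gain is nothing. For HLC models, the worst-case ratios between BIC and BIC$_+$ are as follows.

| Search space | Effective dimension selected | Loss |
|---|---|---|
| All regular HLC models | supremum exactly 4 | $\Theta(\log n)$ |
| Cardinalities on the true tree | $\Theta(n)$ | $\Omega(n)$ and $O(n\log n)$ |

The divergence of both scores tends to zero. Contrary to what one might expect from this, the relative advantage of the correction can persist for arbitrarily large samples and can grow with the number of variables.

We have not closed the logarithmic gap for the loss on a given tree. The example in Theorem 6 uses cardinalities exponential in $n$, and we do not know whether bounded cardinalities suffice. Our results assume exact maximization of the score and do not cover the Cheeseman-Stutz scores.
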